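# A Simpler Proof of Generalised Arc Consistency for Acyclicity in Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for learning a Bayesian network choose a parent set for every vertex, subject to the resulting graph being acyclic. Trösser, de Givry and Katsirelos showed that generalised arc consistency can be enforced on this constraint in time $O(n^3d)$, for $n$ vertices with at most $d$ candidate parent sets each. Their proof merges two vertex orders into a third. We prove the same theorem, for the same algorithm, without this construction. The only fact about graphs that we use is that a nonempty acyclic graph has a source. The proof also shows that all the pruning of a domain follows from one cluster inequality.

## 1 Introduction

A Bayesian network represents a joint probability distribution by means of a directed acyclic graph. In score-based Bayesian Network Structure Learning (BNSL), each vertex comes with a list of scored candidate parent sets, and we look for a best acyclic choice. Without acyclicity, each vertex could be optimised separately. Exact solvers therefore depend on how well they reason about this one constraint.

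GOBNILP [Bartlett and Cussens, 2017] uses integer programming, and expresses acyclicity by the cluster inequalities of Jaakkola et al. [2010]. CPBayes [van Beek and Hoffmann, 2015] uses constraint programming, and decides by a greedy checker whether an acyclic choice remains. Running that checker once for each candidate parent set enforces generalised arc consistency (GAC) in time $O(n^3d^2)$.

ELSA [Trösser et al., 2021] draws on both. Its propagator makes one greedy run per vertex, and Theorem 4 of that paper states that this enforces GAC in time $O(n^3d)$. The proof builds on the correctness of the checker and adds an argument that splices two orders together.

In this work, we show that the fact which justifies the checker already justifies the propagator. We prove that fact in Section 2 and the theorem in Section 3. In Section 4, we restate the argument in terms of cluster inequalities and relate it to the cluster detection theorem of Trösser et al. The algorithm and its time bound are theirs, and our contribution is the proof. It relies on no cited result.

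## 2 Preliminaries

### The Acyclicity Constraint

Let $V$ be a set of $n$ vertices. Each $v \in V$ has a domain $D(v)$ of at most $d$ *values*, which are subsets of $V \setminus \{v\}$. An assignment $A$ selects a value $A(v) \in D(v)$ for every $v$. It is a *solution* if the graph with an arc $u \to v$ for each $u \in A(v)$ is acyclic.

A value $S \in D(v)$ is *supported* if $A(v) = S$ in some solution $A$. A propagator *enforces GAC* if it fails when there is no solution, and otherwise removes exactly the unsupported values. Such pruning preserves every solution, so the remaining values are also supported in the reduced domains.

**Property 1.** *If $A$ is a solution and $P \subsetneq V$, then $A(w) \subseteq P$ for some $w \notin P$.*

*Proof.* Otherwise every vertex outside $P$ has a parent outside $P$, and following parents closes a cycle. ∎

This familiar fact is the reason cluster inequalities are valid [Jaakkola et al., 2010]. It is one direction of Property 1 of Trösser et al. [2021].

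### Orders

An *order* is a sequence of distinct vertices, not necessarily all of them. We use the same letter for an order and its set of vertices. An order is *valid* if each of its vertices $w$ has a *witness*, that is, a value in $D(w)$ whose elements all precede $w$. The witnesses of a valid order of all of $V$ form a solution, since every arc points forward.

Algorithm 1 lengthens an order greedily, using only vertices of a set $W$. Each pass may scan the vertices in any sequence. The checker of CPBayes is the call $\mathrm{Extend}(\emptyset, V)$.

**Algorithm 1: Greedy extension of an order**

```
Extend(P, W)
  repeat
    foreach w ∈ W \ P do
      if some S ∈ D(w) has S ⊆ P then append w to P
  until a whole pass appends nothing
  return P
```

## 3 Enforcing GAC on Acyclicity

Algorithm 2 is Algorithm 4 of Trösser et al. [2021], with its inner loop written as a call to Extend. For each vertex $v$, it places as many vertices as it can while holding $v$ back.

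Our proof rests on the following observation. If a solution exists, Property 1 says that every incomplete order can be continued. When Extend stops, no vertex other than $v$ can continue it. So the vertex supplied by Property 1 must be $v$, whichever solution we apply it to.

**Algorithm 2: The propagator of Trösser et al.**

```
Acyclicity-GAC(V, D)
  O ← Extend(∅, V)
  if O ≠ V then return Failure
  foreach v ∈ V do
    P ← Extend(the part of O before v, V \ {v})
    remove from D(v) every S with S ⊈ P
  return Success
```

**Theorem 1** (Trösser et al., 2021, Theorem 4). *Algorithm 2 enforces GAC on acyclicity, and its running time is $O(n^3d)$.*

*Proof.* Solutions and validity refer to the input domains. Domains only shrink, so every order built by the algorithm is valid.

*Failure is correct.* If $O \neq V$, there is no solution, or Property 1 would give a vertex to append to $O$. If $O = V$, its witnesses form a solution $B$. Assume this from now on, and let $P$ be the order computed for a vertex $v$.

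*No solution is lost.* Let $A$ be a solution that has survived the earlier iterations. Since $v \notin P$, Property 1 gives $w \notin P$ with $A(w) \subseteq P$. Extend would have appended $w$ unless $w = v$. Hence $A(v) \subseteq P$, and $A$ survives this iteration too.

*Every value kept is supported.* If $S \in D(v)$ is kept, then $S \subseteq P$, so we may append $v$ to $P$ with witness $S$. While vertices remain, Property 1 lets us append some $w$ with witness $B(w)$. The witnesses of the completed order form a solution that assigns $S$ to $v$.

*Time.* There are at most $n+1$ calls to Extend. Each makes at most $n+1$ passes, and each pass makes at most $nd$ inclusion tests. Pruning adds at most $nd$ tests, for a total of $O(n^3d)$. ∎

Like the original analysis, this charges constant time for an inclusion test. That charge needs no assumption on the size of parent sets. Keep a membership array for $P$, and store each value as a list with a cursor, reset at the start of each call to Extend. A test advances the cursor until it meets an element outside $P$ or the end of the list. As $P$ only grows during a call, cursors move at most $n^2d$ steps per call, hence $O(n^3d)$ steps in all. This is the kind of amortisation used in Horn propagation [Dowling and Gallier, 1984].

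**Example 1.** Take the running example of Trösser et al., with the empty set removed from $D(3)$.

| $v$ | $D(v)$ |
|---|---|
| 0 | $\{2\}$ |
| 1 | $\{2,4\},\ \emptyset$ |
| 2 | $\{1,3\},\ \emptyset$ |
| 3 | $\{0\}$ |
| 4 | $\{2,3\},\ \{3\},\ \{2\},\ \emptyset$ |

Scanning the vertices in increasing sequence gives $O = (1,2,4,0,3)$. For $v = 2$, Extend starts from $(1)$ and stops at $P = (1,4)$. In any solution, one of the vertices $0, 2, 3$ has all its parents in $P$. It cannot be $0$ or $3$, so it is $2$, and the value $\{1,3\}$ is rightly removed. The value $\emptyset$ is supported, because $(1,4,2)$ continues to $(1,4,2,0,3)$.

**Related Work.** The proof of Trösser et al. [2021] is the simplest earlier one that we know. Given a supported value of $v$, it takes a second valid order $Q$ that supports this value. It concatenates the part of $O$ before $v$, the part of $Q$ before $v$, the vertex $v$ and the rest of $O$. It then deletes repeated vertices and finds witnesses for each of the four blocks. This shows that a suitable order exists. The checker is justified separately, and it is left to the reader that the loop collects the vertices taken from $Q$ and that the values kept are supported. In our proof, the deduction "$w = v$" replaces both the splice and the argument that the loop finds it. It uses only the stopping condition of the loop.

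Greedy reasoning of this kind is older than its use in BNSL. For AND/OR precedence constraints, Möhring et al. [2004] use one algorithm both to decide feasibility and to find implied constraints. Yoshikawa et al. [2017] solve the corresponding problems for antimatroids given by Horn rules. The proof of their Proposition 3.1 continues a feasible set by the first missing element of a complete sequence, which is the idea behind our completion step. The theory of antimatroids offers another route to Theorem 1: prove that the vertex sets of valid orders are closed under union, and then that $P$ is the largest such set avoiding $v$. The first of these steps is again a splice, and our proof needs neither.

## 4 Connection to Cluster Inequalities

Introduce a variable $x_{v,S} \geq 0$ for each $S \in D(v)$, with $\sum_{S \in D(v)} x_{v,S} = 1$ for every $v$. We call such an $x$ a *fractional assignment*. The cluster inequality of a nonempty set $C \subseteq V$ is

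$$\sum_{w \in C}\ \sum_{S \in D(w),\ S \cap C = \emptyset} x_{w,S} \ \geq\ 1 .$$

On solutions, this is Property 1 with $P = V \setminus C$. The pruning argument of Theorem 1 uses one such inequality per vertex, and it applies to fractional assignments as well.

**Theorem 2.** *Suppose that Algorithm 2 succeeds, and let $C_v$ be the complement of the order $P$ computed for $v$. A fractional assignment on the input domains that satisfies the inequalities of the clusters $C_v$, $v \in V$, is zero on every unsupported value.*

*Proof.* By Theorem 1, the unsupported values are the pruned ones. Assume inductively that $x$ is zero on the values pruned before the iteration for $v$. If $w \in C_v \setminus \{v\}$, every input value of $w$ contained in $P$ was pruned earlier, or Extend would have appended $w$. The inequality of $C_v$ therefore reduces to $\sum_{S \subseteq P} x_{v,S} \geq 1$. This forces $x_{v,S} = 0$ for every $S \not\subseteq P$. ∎

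**Example 2.** In Example 1 we have $C_2 = \{0,2,3\}$, whose inequality is $x_{2,\emptyset} \geq 1$.

Property 1 also gives the cluster detection criterion of Trösser et al., by essentially their own argument. A feasible dual solution of the linear relaxation gives each value a nonnegative reduced cost. Let $D^0$ be the domains restricted to values of reduced cost zero. A nonempty set $C$ is an *RC-cluster* if every variable in its inequality has positive reduced cost. Equivalently, no $w \in C$ has a value in $D^0(w)$ contained in $V \setminus C$.

**Theorem 3** (after Trösser et al., 2021, Theorem 2). *An RC-cluster exists if and only if $D^0$ has no solution.*

*Proof.* If $D^0$ has a solution, Property 1 with $P = V \setminus C$ rules out every $C$. If it has none, $\mathrm{Extend}(\emptyset, V)$ run on $D^0$ stops at some $O \neq V$, and $V \setminus O$ is an RC-cluster. ∎

The original statement also places the RC-cluster outside the pool of clusters already in the relaxation. This follows whenever no cluster in the pool is an RC-cluster, which holds for the greedy dual solutions that ELSA computes. It can fail for an arbitrary feasible dual solution. Take two vertices, each of which may have the other as its parent at cost $0$ or no parent at cost $1$, with pool $\{V\}$ and all dual variables zero. Then $D^0$ has no solution, but the only RC-cluster is $V$.

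## 5 Conclusion

We have proved that the propagator of Trösser et al. enforces GAC in time $O(n^3d)$ by applying one elementary property three times: to the failure test, to the values removed and to the values kept. No two orders are merged or compared. The proof also attaches a single cluster to the pruning of each domain, which could serve as an explanation in a solver that learns from conflicts.

## References

[Bartlett and Cussens, 2017] M. Bartlett and J. Cussens. Integer linear programming for the Bayesian network structure learning problem. *Artificial Intelligence*, 244:258–271, 2017.

[Dowling and Gallier, 1984] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

[Jaakkola et al., 2010] T. Jaakkola, D. Sontag, A. Globerson and M. Meila. Learning Bayesian network structure using LP relaxations. In *Proc. of AISTATS*, 2010.

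[Möhring et al., 2004] R. H. Möhring, M. Skutella and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 33(2):393–415, 2004.

[Trösser et al., 2021] F. Trösser, S. de Givry and G. Katsirelos. Improved acyclicity reasoning for Bayesian network structure learning with constraint programming. In *Proc. of IJCAI*, pages 4250–4257, 2021. arXiv:2106.12269.

[van Beek and Hoffmann, 2015] P. van Beek and H.-F. Hoffmann. Machine learning of Bayesian networks using constraint programming. In *Proc. of CP*, 2015.

[Yoshikawa et al., 2017] H. Yoshikawa, H. Hirai and K. Makino. A representation of antimatroids by Horn rules and its application to educational systems. *Journal of Mathematical Psychology*, 77:82–93, 2017. arXiv:1508.05465.
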